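# STRONG MARKOV SELECTIONS FOR ERGODIC CONTROL AND EXTREME OCCUPATION MEASURES

Claude

*Autonomous unpublished manuscript*

We study relaxed controlled martingale problems with Polish state space and compact control space, under the three standing conditions of Bhatt and Borkar (1996). No nondegeneracy, recurrence or uniqueness is assumed. As in their work, a solution may leave the state space for a compactification on a null set of times.

We show that every compact face of the set of ergodic occupation measures attracts, in probability, the empirical measures of a time-homogeneous strong Markov family of solutions. This holds from almost every initial state, for every measure in the face. Thus every extreme ergodic occupation measure is such a limit, and Krylov's selection procedure attains the value of the ergodic linear program whenever that value is finite and attained. Every extreme discounted occupation measure is realized exactly by a strong Markov family.

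In the ergodic case the limit cannot always be made a stationary law: we give a smooth problem whose only optimal stationary solution is not strong Markov for the right-continuous filtration. We do not decide whether there is always an optimal stationary solution that is Markov at fixed times.

*AMS subject classifications.* Primary 93E20; secondary 60J25.

*Key words and phrases.* Controlled martingale problem, ergodic control, occupation measure, extreme point, Markov selection.

## 1. Introduction.

### 1.1. *An overview.*

The convex analytic approach to stochastic control minimizes a linear functional over a convex set of occupation measures. Stockbridge (1990), Bhatt and Borkar (1996) and Kurtz and Stockbridge (1998) described this set by a linear equation. The last two papers showed that each of its points is generated by a control depending only on the current state. For degenerate dynamics, however, such a control need not determine the process, and the process need not be Markov.

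For the ergodic cost, Bhatt and Borkar (1996) found an optimal stationary solution and, separately, an optimal Markov solution that may be time-inhomogeneous. Their first open problem asks for both properties together. Their second conjectures that extreme ergodic and discounted occupation measures come from time-homogeneous Markov processes.

Arapostathis, Borkar and Ghosh (2012, Epilogue) put the first problem at the head of their own list. They ask in particular whether the selection procedure of Krylov (1973) can be used for the ergodic cost. They describe the vanishing discount result of Bhatt and Borkar (2005) as a claim made under very restrictive conditions. For discounted and finite-horizon costs the procedure is classical [Haussmann (1986); El Karoui, Nguyen and Jeanblanc-Picqué (1987)]. Athreya, Borkar and Gadhiwala (2023) mimic discounted occupation measures by Markov processes, assuming among other things a range condition on the generator and a Markov solution of the closed-loop problem.

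We answer these questions for strong Markov processes, under Conditions 1–3 below and with relaxed controls.

1. *Krylov's procedure works for the ergodic cost.* Suppose the minimizing ergodic occupation measures form a nonempty compact set and have finite cost. Then one strong Markov family, with one stationary control, attains that cost from almost every state of every optimal stationary solution. Without compactness this holds for a nonempty compact face of minimizers (Corollary 3.2).
2. *Extreme points are realized.* Each extreme ergodic occupation measure is the limit in probability of the empirical measures of such a family, from almost every state (Corollary 3.1). Each extreme discounted occupation measure is realized exactly (Theorem 3.2).
3. *Stationarity cannot be added.* We determine which ergodic occupation measures are stationary for a Krylov selection with integrable cost (Theorem 4.1). We also give a smooth deterministic control problem with no optimal stationary strong Markov solution (Theorem 4.2).

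The discounted half of the conjecture is therefore true. For strong Markov processes, the ergodic half is true for long-run occupation measures and false for stationary ones. One reading of the two problems is **not** settled here: the one that demands stationarity but asks for the Markov property only at fixed times.

Krylov's procedure needs a dynamic programming principle, and the ergodic problem need not have a value function. We get around this in two steps. First, we add up the slacks of a sequence of approximate dual solutions. The sum is an integrable cost, and any solution whose average of this cost grows slowly enough is exactly optimal. Second, we achieve arbitrarily slow growth through one discounted problem whose running cost contains its own value function. No vanishing discount limit is taken.

The selection argument in Section 2.1 is Krylov's, in the form used by Stroock and Varadhan (1979, Chapter 12). We prove it because our solution sets need not be closed. The link between extremality and density in $L^1$ is due to Douglas (1964). The iteration in Section 2.2 is a relative of the filling scheme of Chacon and Ornstein (1960). Prescribing a minimizer through a uniquely ergodic zero set, as in Section 4.2, is a familiar device in ergodic optimization [see Jenkinson (2019)].

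### 1.2. *Notation.*

Let $E$ be Polish and $U$ compact metric. Spaces $\mathscr P(\cdot)$ of probability measures carry the weak topology. We write $\mu(\varphi)=\int\varphi\,d\mu$, and $\mu_0$ is the marginal on $E$ of $\mu\in\mathscr P(E\times U)$. Functions on $E$ are also regarded as functions on $E\times U$. Lower and upper semicontinuous are abbreviated l.s.c. and u.s.c.

A function $c:E\times U\to[0,\infty]$ is *coercive* if $\{c\le r\}$ is compact for every $r<\infty$. Adding a nonnegative l.s.c. function preserves coercivity. For every compact $F\subset\mathscr P(E\times U)$ there is a coercive $\psi$ with

$$\sup_{\mu\in F}\mu(\psi)\le1. \tag{1.1}$$

Indeed, take $\psi=\sum_i I_{K_i^c}$, with increasing compact sets $K_i$ such that $\mu(K_i^c)\le2^{-i}$ on $F$.

A *face* of a convex set $G$ is a convex subset $F$ with the following property. If a point of $F$ is a proper convex combination of two points of $G$, then both belong to $F$.

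### 1.3. *Problem framework.*

Let $A:\mathscr D(A)\subset C_b(E)\to C_b(E\times U)$ be linear. The following conditions are in force throughout.

CONDITION 1. The graph of $A$ lies in the bounded pointwise closure of a countable subset $\{(g_j,Ag_j)\}$ of itself.

CONDITION 2. The domain $\mathscr D(A)$ is a point-separating algebra containing $1$, and $A1=0$.

CONDITION 3. For each constant control and each initial point, the martingale problem has a solution whose paths are right-continuous with left limits.

For $\alpha>0$ and $\nu\in\mathscr P(E)$, put

$$G=\{\mu\in\mathscr P(E\times U):\ \mu(Af)=0\ \ \forall f\in\mathscr D(A)\},$$

$$G_\alpha(\nu)=\{\mu\in\mathscr P(E\times U):\ \mu(\alpha f-Af)=\alpha\nu(f)\ \ \forall f\in\mathscr D(A)\}.$$

These sets are closed and convex, and each $\mu\in G$ belongs to $G_\alpha(\mu_0)$. Let $\mathscr D_0$ be the algebra generated by $1$ and the $g_j$. By Condition 1, it suffices to test the defining equations on $\mathscr D_0$.

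The map $x\mapsto(g_j(x))_j$ is a continuous injection of $E$ into a compact cube. Let $\hat E$ be the closure of its image, and identify $E$ with that image, which is a Borel set. The topologies of $E$ and $\hat E$ agree on compact subsets of $E$, and $\mathscr D_0$ is a dense subalgebra of $C(\hat E)$. Outside $E\times U$ we set $Af=0$, and we set every coercive function equal to $\infty$. Coercive functions are then l.s.c. on $\hat E\times U$.

Let $C_U$ be the compact metrizable space of relaxed controls $t\mapsto\pi_t\in\mathscr P(U)$. Let $\Omega=D([0,\infty),\hat E)\times C_U$, with coordinates $(X,\pi)$, natural filtration $\{\mathscr F_t\}$ and shifts $\theta_t$. Write

$$\varphi[t]=\int_U\varphi(X_t,u)\,\pi_t(du),\qquad \eta_t(\varphi)=\frac1t\int_0^t\varphi[s]\,ds .$$

Thus $\eta_t$ is the *empirical measure*. Stopping times always refer to $\{\mathscr F_{t+}\}$.

DEFINITION 1.1. A law $P\in\mathscr P(\Omega)$ is a *solution* if $X_t\in E$ for a.e. $t$, almost surely, and

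$$M^f_t=f(X_t)-f(X_0)-\int_0^t(Af)[s]\,ds$$

is a martingale for each $f\in\mathscr D_0$. The set of solutions with $X_0=z$ is $\mathscr S(z)$.

This is the form in which Bhatt and Borkar construct their solutions. We use their Theorems 2.1 and 2.2 as follows.

THEOREM 1.1 [Bhatt and Borkar (1996)].

(i) *$\mu\in G$ if and only if some stationary solution satisfies $\mathbb E\,\eta_1=\mu$.*

(ii) *$\mu\in G_\alpha(\nu)$ if and only if some solution with initial law $\nu$ has discounted occupation measure $\mu$, that is,*

$$\mu(\varphi)=\alpha\,\mathbb E\int_0^\infty e^{-\alpha t}\varphi[t]\,dt\qquad\text{for all bounded Borel }\varphi .$$

DEFINITION 1.2. A *strong Markov family* consists of a Borel set $S\subset\hat E$ and Borel maps $z\mapsto P_z\in\mathscr S(z)$ and $z\mapsto v(z)\in\mathscr P(U)$ on $S$, such that under every $P_z$:

(i) $\pi_t=v(X_t)$ for a.e. $t$, almost surely;

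(ii) for each bounded stopping time $\tau$, $X_\tau\in S$ almost surely, and the conditional law of $\theta_\tau$ given $\mathscr F_{\tau+}$ is $P_{X_\tau}$.

Such a family is time-homogeneous. If $\nu(S)=1$, we write $P_\nu=\int P_z\,\nu(dz)$. When solutions started in $E$ never leave it, $S$ can be replaced by $S\cap E$. This is the case for diffusions on $\mathbb R^d$ with bounded coefficients, with the $g_j$ chosen so that $\hat E$ is the one-point compactification.

## 2. Markov selection.

### 2.1. *Krylov families.*

Fix $\alpha>0$ and a coercive $c$. Put

$$J_\varphi(P)=\mathbb E\int_0^\infty e^{-\alpha t}\varphi[t]\,dt,\qquad V_c(z)=\inf_{P\in\mathscr S(z)}J_c(P),$$

with $\inf\emptyset=\infty$.

LEMMA 2.1. *For $r<\infty$, the solutions with $J_c\le r$ form a compact set. The function $V_c$ is l.s.c., and the infimum is attained when finite. If coercive functions $c_n$ increase to $c$, then $V_{c_n}\uparrow V_c$.*

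PROOF. The spaces $\hat E$ and $C_U$ are compact, $\mathscr D_0$ is a dense algebra, and each $Af$ is bounded. Hence the set of all solutions is tight [Ethier and Kurtz (1986), Theorems 3.9.1 and 3.9.4]. For $\varphi\in C(\hat E\times U)$, the integrals $\int_0^t\varphi[s]\,ds$ are continuous on $\Omega$. So $J_\varphi$ is continuous, and $J_c$, a supremum of such functionals, is l.s.c.

Let $P_n\to P$, where the $P_n$ are solutions with $J_c(P_n)\le r$. Then $J_c(P)\le r$, so $X_t\in E$ for a.e. $t$ under $P$. Fix $f\in\mathscr D_0$ and $R>0$. By Tietze's theorem there is $a\in C(\hat E\times U)$ that equals $Af$ on the compact set $\{c\le R\}$ and satisfies $\|a\|\le\|Af\|$. Under $P$ and under every $P_n$,

$$\mathbb E\int_0^t|Af-a|[s]\,ds\le2\|Af\|e^{\alpha t}r/R .$$

Let $n\to\infty$ and then $R\to\infty$. We obtain $\mathbb E[H(M^f_t-M^f_s)]=0$ under $P$, for bounded, $P$-a.s. continuous, $\mathscr F_s$-measurable $H$ and for $s<t$ outside a countable set. Right continuity removes the exception, so $P$ is a solution. This proves compactness. Attainment and lower semicontinuity follow, since $X_0$ is continuous on $\Omega$.

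Finally, suppose $r=\sup_nV_{c_n}(z)<\infty$. The sets $\{P\in\mathscr S(z):J_{c_n}(P)\le r\}$ are nonempty, compact and decreasing. A common point has $J_c\le r$ by monotone convergence. Hence $V_c(z)\le r$, and the reverse inequality is clear. □

LEMMA 2.2. *Let $P$ be a solution and $\tau$ a bounded stopping time. Let $Q$ be a regular conditional law of $\theta_\tau$ given $\mathscr F_{\tau+}$.*

(i) *Almost surely, $Q\in\mathscr S(X_\tau)$.*

(ii) *Let $z\mapsto q(z)$ be Borel, with $q(X_\tau)\in\mathscr S(X_\tau)$ almost surely. Draw $\omega$ from $P$, and after time $\tau(\omega)$ replace it by a path $\omega'$ drawn from $q(X_\tau(\omega))$. The resulting law $P^q$ is a solution with the same initial law as $P$.*

*Moreover, for bounded or nonnegative $\varphi$,*

$$J_\varphi(P)=\mathbb E\Big[\int_0^\tau e^{-\alpha t}\varphi[t]\,dt+e^{-\alpha\tau}J_\varphi(Q)\Big], \tag{2.1}$$

*and $J_\varphi(P^q)$ is the same expression with $q(X_\tau)$ in place of $Q$.*

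PROOF. The martingale property is expressed by countably many identities $\mathbb E[H(M^f_t-M^f_s)]=0$. Optional sampling at $\tau+s$ and $\tau+t$ shows that each holds almost surely for $Q$. This gives (i), the remaining requirements being immediate.

On the pasted path, $M^f_t$ equals $M^f_{t\wedge\tau}(\omega)+M^f_{(t-\tau)^+}(\omega')$. Multiply its increment over $[s,t]$ by a bounded $\mathscr F_s$-measurable function $H$ of the pasted path. The second term has mean zero conditionally on $\omega$. The first vanishes on $\{\tau\le s\}$. On $\{\tau>s\}\in\mathscr F_{s+}$ we have $H=H(\omega)$, so the first term has mean zero by optional sampling. This gives (ii). The cost formulas follow by splitting the integral at $\tau$. □

Taking $\tau=0$ and using Theorem 1.1(ii), we get

$$\alpha\,\nu(V_c)\le\mu(c)\qquad\text{for }\mu\in G_\alpha(\nu). \tag{2.2}$$

Fix a dense sequence $\varphi^1,\varphi^2,\dots$ in $C(\hat E\times U)$, and put $\varphi^0=c$. For $z\in S=\{V_c<\infty\}$, let $\mathscr K_{-1}(z)=\mathscr S(z)$. For $n\ge0$, let $\mathscr K_n(z)$ be the set of minimizers of $J_{\varphi^n}$ on $\mathscr K_{n-1}(z)$, and let $W_n(z)$ be the minimum.

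THEOREM 2.1. *For $z\in S$, the set $\bigcap_n\mathscr K_n(z)$ consists of a single law $P_z$. These laws form a strong Markov family, and*

$$V_c(z)=\mathbb E_z\Big[\int_0^te^{-\alpha s}c[s]\,ds+e^{-\alpha t}V_c(X_t)\Big]. \tag{2.3}$$

We call this the *Krylov family* for $(c,\alpha)$.

PROOF. *Step 1. Measurability.* For $n\ge0$ the sets $\mathscr K_n(z)$ are nonempty and compact. The graph of $\mathscr K_0$ is Borel by Lemma 2.1. A Borel set with compact sections has a Borel projection and a Borel selector [Kechris (1995), Theorem 18.18]. By induction, each $W_n$ is Borel and each $\mathscr K_n$ has a Borel graph and a Borel selector. The intersection $\mathscr K_\infty$ also has these two properties.

*Step 2. Stability.* Let $n\ge0$, $P\in\mathscr K_n(z)$, and let $\tau$ be a bounded stopping time. We claim:

(a) $X_\tau\in S$ and $Q\in\mathscr K_n(X_\tau)$ almost surely;

(b) $P^q\in\mathscr K_n(z)$ for every Borel selector $q$ of $\mathscr K_n$.

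By (2.1), $J_c(Q)<\infty$ almost surely, so $X_\tau\in S$. By induction, or by Lemma 2.2 when $n=0$, we have $Q\in\mathscr K_{n-1}(X_\tau)$ and $P^q\in\mathscr K_{n-1}(z)$. Therefore

$$0\ge J_{\varphi^n}(P)-J_{\varphi^n}(P^q)=\mathbb E\big[e^{-\alpha\tau}\big(J_{\varphi^n}(Q)-W_n(X_\tau)\big)\big],$$

and the integrand is nonnegative. It must vanish, which proves (a) and (b). Property (a) passes to $\mathscr K_\infty$. Together with (2.1), it gives (2.3).

*Step 3. Uniqueness.* For bounded Borel $\varphi$, the number $R\varphi(z)=J_\varphi(P)$ is the same for all $P\in\mathscr K_\infty(z)$, and is Borel in $z$. Applying (a) at fixed times and integrating gives

$$\mathbb E\int_0^\infty e^{-\alpha t}\frac{t^n}{n!}\,\varphi[t]\,dt=R^{n+1}\varphi(z),\qquad n\ge0 .$$

These moments determine the Laplace transform of $t\mapsto\mathbb E\,\varphi[t]$ near $\alpha$, and hence determine this function almost everywhere. By right continuity, all $P\in\mathscr K_\infty(z)$ give $X_t$ the same law. By (a), they give $X$ the same finite-dimensional distributions.

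The measures $v_n(z)=n\,\mathbb E\int_0^{1/n}\pi_s\,ds$ are also independent of $P\in\mathscr K_\infty(z)$. Let $v(z)$ be their limit where it exists, and a fixed measure elsewhere. For a.e. $t$, both one-sided averages of $\pi$ at $t$ converge almost surely to $\pi_t$. The left averages show that $\pi_t$ has an $\mathscr F_t$-measurable version. Conditioning the right averages on $\mathscr F_{t+}$ and using (a), we get $v_n(X_t)\to\pi_t$ almost surely. Thus $\pi_t=v(X_t)$.

The law of $X$ now determines $P$. So $\mathscr K_\infty(z)$ is a singleton, and (a) is the strong Markov property. □

### 2.2. *A discounted problem that controls long-run averages.*

THEOREM 2.2. *Let $b$ be coercive, and let $r:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There is a Krylov family, with discount rate $1$, such that:*

(i) *$\mu_0(S)=1$ for every $\mu\in G$ with $\mu(b)<\infty$;*

(ii) *for each $z\in S$, $\mathbb E_z\,\eta_t(b)\le r(t)+1$ for all sufficiently large $t$.*

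PROOF. *Step 1. A fixed point.* Choose $0=w_0<w_1<w_2<\cdots$ with $w_1\ge2$, with nondecreasing gaps, and with $r(\frac12\log w_i)\ge i+1$ for $i\ge1$. Let $\Phi$ be piecewise linear with $\Phi(w_i)=i$. Then $\Phi$ is concave, increasing and unbounded, its slope is at most $1/2$, and

$$\Phi(e^{2t})\le r(t)\qquad\text{whenever }e^{2t}\ge w_1. \tag{2.4}$$

Put $\Psi(w)=w-\Phi(w)$ and $\Psi(\infty)=\Phi(\infty)=\infty$. The function $\Psi$ is continuous and increasing on $[0,\infty]$.

With $\alpha=1$, define

$$V^0=0,\qquad c_n=b+\Psi(V^n),\qquad V^{n+1}=V_{c_n}.$$

By Lemma 2.1 and induction, each $V^n$ is l.s.c., each $c_n$ is coercive, and both sequences increase. Let $V=\sup_nV^n$. Then $c_n$ increases to the coercive function $c=b+\Psi(V)$, and Lemma 2.1 gives $V=V_c$. Take the Krylov family for $(c,1)$, so that $S=\{V<\infty\}$.

*Step 2. Finiteness.* Let $\mu\in G$ with $\mu(b)<\infty$. Since $\mu\in G_1(\mu_0)$, (2.2) gives

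$$\mu_0(V^{n+1})\le\mu(b)+\mu_0(\Psi(V^n)).$$

Each $V^n$ is therefore $\mu_0$-integrable, and

$$\mu_0(\Phi(V^n))\le\mu(b)+\mu_0(V^n)-\mu_0(V^{n+1})\le\mu(b).$$

By monotone convergence, $\mu_0(\Phi(V))\le\mu(b)$. As $\Phi$ is unbounded, (i) follows.

*Step 3. Growth.* Fix $z\in S$, and let $y(t)=\mathbb E_zV(X_t)$. By (2.3), $y(t)\le e^tV(z)$ and $y$ is locally absolutely continuous. For a.e. $t$,

$$y'(t)=y(t)-\mathbb E_z\,c[t]=\mathbb E_z\Phi(V(X_t))-\mathbb E_z\,b[t].$$

Integrate, discard $y(t)\ge0$, and apply Jensen's inequality:

$$\mathbb E_z\int_0^tb[s]\,ds\le V(z)+t\,\Phi(e^tV(z)).$$

For large $t$ we have $V(z)\le t\le e^t$, and (2.4) gives (ii). □

## 3. Realization of extreme occupation measures.

### 3.1. *The ergodic problem.*

Let $F$ be a nonempty compact face of $G$. Let $k:E\times U\to[0,\infty]$ be l.s.c., and suppose that $\mu(k)$ has the same finite value $\beta$ for all $\mu\in F$. The choice $k=0$ is allowed.

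We use the following form of the minimax theorem of Fan (1953). The infimum and maximum may be interchanged for a real function that is convex on a convex set in the first variable, and u.s.c. and concave on a compact convex set in the second.

LEMMA 3.1. *Let $\xi$ be $k$ or an element of $C_b(E\times U)$, and put $m=\max_{\mu\in F}\mu(\xi)$. Then*

$$\inf_{f\in\mathscr D_0}\ \max_{\mu\in F}\ \mu\big((\xi-m-Af)^+\big)=0 .$$

PROOF. The integral is convex in $f$ and affine in $\mu$. It is u.s.c. on $F$. This is clear for bounded continuous $\xi$. For $\xi=k$, write

$$(k-m-Af)^+=k+\max(-m-Af,\,-k),$$

where the last term is bounded and u.s.c., and $\mu(k)$ is constant on $F$. By the minimax theorem, it suffices to show that the infimum over $f$ is zero for each fixed $\mu\in F$.

Apply the minimax theorem again, now on the weak\* compact set $\{h\in L^\infty(\mu):0\le h\le1\}$. It gives

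$$\inf_f\mu\big((\xi-m-Af)^+\big)=\max\big\{\mu(h(\xi-m)):\ 0\le h\le1,\ \mu(hAf)=0\ \ \forall f\in\mathscr D_0\big\}.$$

For such an $h$, both $h\mu$ and $(1-h)\mu$ are nonnegative multiples of elements of $G$. Since $F$ is a face, $h\mu$ is a nonnegative multiple of an element of $F$. Hence $\mu(h(\xi-m))\le0$. □

THEOREM 3.1. *For $F$, $k$ and $\beta$ as above, there is a Krylov family such that:*

(i) *$\mu_0(S)=1$ for every $\mu\in F$;*

(ii) *$P_z(\eta_t\in O)\to1$ as $t\to\infty$, for every $z\in S$ and every open $O\subset\mathscr P(E\times U)$ containing $F$;*

(iii) *$\mathbb E_z|\eta_t(k)-\beta|\to0$ as $t\to\infty$, for every $z\in S$.*

PROOF. *Step 1. The auxiliary cost.* Choose continuous functions $\chi_i:E\times U\to[-1,1]$ such that $\iota(\nu)=(\nu(\chi_i))_i$ embeds $\mathscr P(E\times U)$ homeomorphically in $[-1,1]^{\mathbb N}$. Let $\xi_1,\xi_2,\dots$ list $k$ and all finite rational linear combinations of the $\chi_i$. Put $m_j=\max_{\mu\in F}\mu(\xi_j)$.

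By Lemma 3.1 there are $f_{jn}\in\mathscr D_0$ such that the l.s.c. functions $d_{jn}=(\xi_j-m_j-Af_{jn})^+$ satisfy

$$\max_{\mu\in F}\mu(d_{jn})\le2^{-j}4^{-n}.$$

With $\psi$ as in (1.1), put

$$b=\psi+\sum_{j,n\ge1}2^nd_{jn}.$$

Then $b$ is coercive and $\mu(b)\le2$ on $F$. For all $j$ and $n$,

$$\xi_j-m_j\le2^{-n}b+Af_{jn}\qquad\text{on }E\times U. \tag{3.1}$$

*Step 2. The rate.* For $f\in\mathscr D_0$, increments of $M^f$ over disjoint intervals are orthogonal. Over intervals of length at most one they are bounded by $2\|f\|+\|Af\|$. Hence there is $C(f)<\infty$ such that every solution satisfies

$$\mathbb E|\eta_t(Af)|\le C(f)\,t^{-1/2},\qquad t\ge1 .$$

Let $r(t)$ be the largest integer $n$ with $0\le n\le t$ such that $C(f_{ji})\le t^{1/4}$ for all $i,j\le n$. This function is nondecreasing and unbounded. Take the family supplied by Theorem 2.2 for $b$ and $r$. It satisfies (i).

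Fix $z\in S$ and $j$, and use (3.1) with $n=r(t)$. For large $t$,

$$\mathbb E_z\big(\eta_t(\xi_j)-m_j\big)^+\le2^{-r(t)}(r(t)+1)+t^{-1/4}\longrightarrow0 . \tag{3.2}$$

*Step 3. Conclusion.* Write $O=\iota^{-1}(O')$ with $O'$ open in the cube. Each point outside $O'$ is strictly separated from the compact convex set $\iota(F)$ by a finite rational combination of coordinates. The complement of $O'$ is compact. So there are $N$ and $\varepsilon>0$ such that

$$\{\nu:\ \nu(\xi_j)<m_j+\varepsilon\text{ for all }j\le N\}\subset O .$$

Now (3.2) gives (ii).

For $\xi_j=k$, (3.2) says that $\mathbb E_z(\eta_t(k)-\beta)^+\to0$. Since $k$ is l.s.c., each set $\{\nu:\nu(k)>\beta-\varepsilon\}$ is an open neighborhood of $F$. By (ii), the bounded variables $(\beta-\eta_t(k))^+$ tend to zero in probability. This proves (iii). □

COROLLARY 3.1. *For every extreme point $\mu$ of $G$, there is a strong Markov family with $\mu_0(S)=1$ such that $\eta_t\to\mu$ in $P_z$-probability for every $z\in S$. The same convergence holds under $P_{\mu_0}$.*

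PROOF. Take $F=\{\mu\}$ and $k=0$. The last assertion follows by bounded convergence. □

COROLLARY 3.2. *Let $k\ge0$ be l.s.c. Suppose that $\beta=\inf_{\mu\in G}\mu(k)$ is finite and attained. Then there is a strong Markov family, with $S$ nonempty, such that*

$$\lim_{t\to\infty}\frac1t\,\mathbb E_z\int_0^tk[s]\,ds=\beta\qquad\text{for every }z\in S .$$

*The set $S$ can be chosen to have full $\mu_0$-measure for all $\mu$ in a nonempty compact face of minimizers. If the set of all minimizers is compact, it can be taken as that face.*

PROOF. The minimizers form a closed face $G^*$ of $G$. If it is compact, apply Theorem 3.1 with $F=G^*$. Otherwise, choose a coercive $\psi$ that is integrable for some minimizer. The measures minimizing $\mu(\psi)$ on $G^*$ form a nonempty compact face of $G$, and we take this as $F$. □

REMARK 1. The test case of Bhatt and Borkar (1996, Section 3.1) is the controlled nonlinear filter, with either a coercive cost or a Lyapunov function. Suppose $\beta<\infty$. The proof of their Lemma 3.1 shows that $G^*$ is nonempty and compact. Their Lemma 3.2 shows that no control has ergodic cost below $\beta$. Corollary 3.2 then gives a stationary relaxed separated control and a time-homogeneous strong Markov solution. These are optimal from almost every initial filter of every optimal stationary solution.

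REMARK 2. For $\xi_j=k$, the functions $f_{jn}$ play the role of approximate solutions of the dual linear program. The fourth open problem of Bhatt and Borkar asks for convergence of such solutions to a value function. The proof above needs only summable slacks.

### 3.2. *The discounted problem.*

THEOREM 3.2. *For $\mu\in G_\alpha(\nu)$, the following are equivalent.*

(a) *$\mu$ is an extreme point of $G_\alpha(\nu)$.*

(b) *$\{\alpha f-Af:f\in\mathscr D_0\}$ is dense in $L^1(\mu)$.*

(c) *There is a coercive $c$ with $\nu(V_c)<\infty$ whose Krylov family has discounted occupation measure $\mu$ under $P_\nu$.*

*In particular, every extreme discounted occupation measure is that of a time-homogeneous strong Markov solution.*

PROOF. (a)⇒(b). Let $h\in L^\infty(\mu)$ annihilate the functions in (b). Taking $f=1$ gives $\mu(h)=0$. For small $\varepsilon>0$, both measures $(1\pm\varepsilon h)\mu$ lie in $G_\alpha(\nu)$. So $h=0$, and the Hahn–Banach theorem gives (b).

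(b)⇒(c). With $\varphi^j$ as in Section 2.1, choose $f_{jn}\in\mathscr D_0$ such that

$$d_{jn}=|\varphi^j-\alpha f_{jn}+Af_{jn}|\qquad\text{satisfies}\qquad\mu(d_{jn})\le2^{-j-n}.$$

Let $c=\psi+\sum_{j,n\ge1}d_{jn}$, with $\psi$ coercive and $\mu$-integrable. Then $\mu(c)<\infty$.

If $\mu'\in G_\alpha(\nu)$ and $\mu'(c)<\infty$, then $\mu'(d_{jn})\to0$ as $n\to\infty$. Hence

$$\mu'(\varphi^j)=\lim_n\alpha\,\nu(f_{jn})=\mu(\varphi^j)\qquad\text{for all }j\ge1,$$

so $\mu'=\mu$. By (2.2), $\nu(V_c)<\infty$. The occupation measure $\mu'$ of $P_\nu$ satisfies $\mu'(c)=\alpha\nu(V_c)<\infty$, and therefore equals $\mu$.

(c)⇒(a). Suppose $\mu=(\mu^1+\mu^2)/2$ with $\mu^i\in G_\alpha(\nu)$. Let $P^i$ be solutions that realize $\mu^i$, and let $Q^i$ be their conditional laws given $\mathscr F_{0+}$.

We have $J_c(Q^i)\ge V_c(X_0)$. The two sides have the same finite expectation after averaging over $i$. Hence $Q^i\in\mathscr K_0(X_0)$ almost surely. Repeating this argument with $\varphi^n$ and $W_n$ gives $Q^i\in\mathscr K_n(X_0)$ for all $n$. Thus $Q^i=P_{X_0}$ and $\mu^i=\mu$. □

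## 4. Stationary solutions.

### 4.1. *When a Krylov family is stationary.*

THEOREM 4.1. *For $\mu\in G$ and $\alpha>0$, the following are equivalent.*

(a) *$\{\alpha f-Af:f\in\mathscr D_0\}$ is dense in $L^1(\mu)$.*

(b) *For some coercive $c$ with $\mu(c)<\infty$, the Krylov family for $(c,\alpha)$ makes $P_{\mu_0}$ a stationary solution with occupation measure $\mu$.*

PROOF. Under (b), $\mu$ is also the discounted occupation measure of $P_{\mu_0}$, and $\alpha\mu_0(V_c)=\mu(c)<\infty$. Theorem 3.2 gives (a).

Under (a), Theorem 3.2 gives a Krylov family, with $\mu(c)<\infty$, for which $P_{\mu_0}$ has discounted occupation measure $\mu$. For $f\in C(\hat E)$, put $y(t)=\mathbb E_{\mu_0}f(X_t)$. The Markov property yields

$$y(t)=\alpha\int_0^\infty e^{-\alpha s}y(t+s)\,ds .$$

Differentiating gives $y'=0$. So $\mu_0$ is invariant. Since $\pi_t=v(X_t)$, the solution $P_{\mu_0}$ is stationary, and its occupation measure is $\mu$. □

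Thus the stationary form of Krylov's procedure requires a range condition in $L^1(\mu)$, whereas Theorem 3.1 requires none. We now show that stationarity can be impossible for every strong Markov family, however it is selected.

### 4.2. *A counterexample.*

THEOREM 4.2. *There is a control system $\dot X=m(X,u)$ on $\mathbb R^4$, with $U=[-1,1]$ and $m$ smooth, compactly supported and affine in $u$, and there is a smooth coercive cost $k=k(X)$, with the following properties.*

(i) *There is exactly one optimal stationary solution. Its occupation measure is an extreme point of $G$.*

(ii) *This solution is not strong Markov with respect to $\{\mathscr F_{t+}\}$.*

PROOF. *Step 1. The system.* Let $\Sigma\subset\{-1,1\}^{\mathbb Z}$ be a closed shift-invariant set that carries exactly one invariant probability $\rho$, with $\rho$ of positive entropy. Such sets exist [Hahn and Katznelson (1967); Grillenberger (1973)].

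Put $h(t)=\operatorname{dist}(t,\mathbb Z)$. For $s\in\{-1,1\}^{\mathbb Z}$, define

$$y_s(t)=s_{\lfloor t\rfloor}h(t),\qquad x_s(t)=\int_{-\infty}^te^{-(t-r)}y_s(r)\,dr,$$

$$\zeta_s(t)=(e^{2\pi it},\,y_s(t),\,x_s(t))\in\mathbb C\times\mathbb R^2=\mathbb R^4 .$$

The set $\Lambda=\{\zeta_s(t):s\in\Sigma,\ t\in\mathbb R\}$ is compact. Let $\chi$ be smooth, compactly supported and equal to $1$ near $\Lambda$. Put

$$m((p,y,x),u)=\chi(p,y,x)\,(2\pi ip,\ u,\ y-x).$$

Let $k\ge0$ be smooth, tend to infinity at infinity, and vanish exactly on $\Lambda$. Take $Af=m\cdot\nabla f$ on the algebra generated by the constants and $C_c^2(\mathbb R^4)$. Conditions 1–3 hold.

For $s\in\Sigma$, the curve $\zeta_s$ is a trajectory with control $u=\dot y_s\in\{-1,1\}$. Let $s$ have law $\rho$, and let $\tau$ be independent of $s$ and uniform on $[0,1)$. Then

$$X_t=\zeta_s(t-\tau) \tag{4.1}$$

is a stationary solution of cost zero. Hence $\beta=0$.

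For integer $n$,

$$x_s(n)=\gamma\sum_{j\ge1}e^{-(j-1)}s_{n-j},\qquad\gamma=\int_0^1e^{-(1-r)}h(r)\,dr>0 . \tag{4.2}$$

Since $\sum_{j\ge1}e^{-j}<1$, the number $x_s(n)$ and the past $(s_j)_{j<n}$ determine each other.

*Step 2. Uniqueness.* Take any stationary solution of cost zero, and extend it to all real times. It stays in $\Lambda$. Because $A(f^2)=2fAf$, the martingales $M^f$ vanish, so it solves the relaxed differential equation.

Let $\tau\in[0,1)$ be the first nonnegative time at which $p=1$. On $\Lambda$ we have $|y(t)|=h(t-\tau)$. By continuity, $y$ has a constant sign $s_n$ on each interval $(\tau+n,\tau+n+1)$. As $x$ is bounded and $\dot x=y-x$, the path has the form (4.1). Moreover $\dot y=\pm1$ almost everywhere, which forces $\pi_t=\delta_{\dot y(t)}$.

Since $X_{\tau+n}\in\Lambda$, (4.2) shows that every past $(s_j)_{j<n}$ is the past of an element of $\Sigma$. Hence $s\in\Sigma$. A time shift by one preserves $\tau$ and shifts $s$. So the conditional law of $s$ given $\tau$ is shift-invariant, and must be $\rho$. Stationarity also makes $\tau$ uniform.

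The solution is therefore the one constructed in Step 1. By Theorem 1.1(i), its occupation measure is the only minimizer in $G$, and so is extreme. This proves (i).

*Step 3. Failure of the strong Markov property.* The time $\tau$ is a bounded stopping time. The symbol $s_0$ is the sign of $y$ immediately after $\tau$, so it is $\mathscr F_{\tau+}$-measurable. It is also a function of the shifted path $\theta_\tau$.

The strong Markov property would make

$$s_0=\mathbb E[s_0\mid\mathscr F_{\tau+}]$$

a function of $X_\tau$. By (4.2), $s_0$ would then be a function of $(s_j)_{j<0}$, almost surely. This contradicts the positive entropy of $\rho$. □

In this example Corollaries 3.1 and 3.2 still apply. They give an optimal strong Markov family whose empirical measures converge to the optimal occupation measure, although that measure is not stationary for the family.

The stationary solution (4.1) is Markov at fixed times, because $X_t$ determines the whole past. So the example does not contradict the weaker reading of the conjecture.

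## 5. Open problems.

1. Is every extreme point of $G$ the occupation measure of a stationary solution that is Markov at fixed times? Theorem 4.2 shows that a proof must allow processes that violate the zero–one law at stopping times.
2. Theorem 3.1 gives convergence in probability, and in mean for the cost. Under what further assumptions can the family be chosen so that convergence is almost sure?
3. The set $S$ in Corollary 3.2 is defined through an auxiliary value function. Find conditions on a degenerate diffusion under which it can be taken to be the whole state space.

## REFERENCES

ARAPOSTATHIS, A., BORKAR, V. S. and GHOSH, M. K. (2012). *Ergodic Control of Diffusion Processes.* Cambridge Univ. Press.

ATHREYA, S., BORKAR, V. S. and GADHIWALA, N. (2023). Controlled martingale problems and their Markov mimics. arXiv:2309.00488.

BHATT, A. G. and BORKAR, V. S. (1996). Occupation measures for controlled Markov processes: characterization and optimality. *Ann. Probab.* **24** 1531–1562.

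BHATT, A. G. and BORKAR, V. S. (2005). Existence of optimal Markov solutions for ergodic control of Markov processes. *Sankhyā* **67** 1–18.

CHACON, R. V. and ORNSTEIN, D. S. (1960). A general ergodic theorem. *Illinois J. Math.* **4** 153–160.

DOUGLAS, R. G. (1964). On extremal measures and subspace density. *Michigan Math. J.* **11** 243–246.

EL KAROUI, N., NGUYEN, D. H. and JEANBLANC-PICQUÉ, M. (1987). Compactification methods in the control of degenerate diffusions: existence of an optimal control. *Stochastics* **20** 169–219.

ETHIER, S. N. and KURTZ, T. G. (1986). *Markov Processes: Characterization and Convergence.* Wiley, New York.

FAN, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39** 42–47.

GRILLENBERGER, C. (1973). Constructions of strictly ergodic systems. I. Given entropy. *Z. Wahrsch. Verw. Gebiete* **25** 323–334.

HAHN, F. and KATZNELSON, Y. (1967). On the entropy of uniquely ergodic transformations. *Trans. Amer. Math. Soc.* **126** 335–360.

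HAUSSMANN, U. G. (1986). Existence of optimal Markovian controls for degenerate diffusions. *Lecture Notes in Control and Inform. Sci.* **78** 171–186. Springer, Berlin.

JENKINSON, O. (2019). Ergodic optimization in dynamical systems. *Ergodic Theory Dynam. Systems* **39** 2593–2618.

KECHRIS, A. S. (1995). *Classical Descriptive Set Theory.* Springer, New York.

KRYLOV, N. V. (1973). On the selection of a Markov process from a system of processes and the construction of quasi-diffusion processes. *Math. USSR Izv.* **7** 691–709.

KURTZ, T. G. and STOCKBRIDGE, R. H. (1998). Existence of Markov controls and characterization of optimal Markov controls. *SIAM J. Control Optim.* **36** 609–653.

STOCKBRIDGE, R. H. (1990). Time-average control of martingale problems: existence of a stationary solution. *Ann. Probab.* **18** 190–205.

STROOCK, D. W. and VARADHAN, S. R. S. (1979). *Multidimensional Diffusion Processes.* Springer, Berlin.
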